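# The order of solutions of pseudomonotone generalized vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution $y$ of Fu and Wan's generalized vector equilibrium problem may use a different element of $T(y)$ for each test point. We call the least number of elements that serve all test points the order of $y$. To the hypotheses of their pseudomonotone existence theorem we add that $T$ has compact convex values and is upper semicontinuous on simplices of dimension at most $k$, and that $f$ is upper semicontinuous and cone-convex in its last argument. We then determine the best bound on the order for a fixed solid cone in $\mathbb R^m$. For set-valued $f$, it is $\max\{1,N-k+1\}$ if the cone is polyhedral with $N$ facets, and no bound exists for any $k$ if it is not polyhedral. For single-valued $f$ and a symmetric cone of rank $\rho$, it is $\max\{1,m-k+1\}$ if $k>m-\rho$, and no bound exists otherwise. The lower bounds come from finite-dimensional problems with a continuous nonlinear $f$ and a unique solution.

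**Key Words:** Vector equilibrium problem, set-valued mapping, pseudomonotonicity, strong solution, symmetric cone

## 1 Introduction

A variational inequality with a set-valued operator $T$ on a convex set $K$ can be read in two ways. A point $y$ is a weak solution if each $x\in K$ satisfies $(v,x-y)\ge0$ for some $v\in T(y)$, and a strong solution if one $v$ serves every $x$. When $T(y)$ is compact and convex, the two readings agree by the minimax theorem. For vector problems this argument fails, because the complement of an open convex cone is usually not convex.

We work in the setting of Fu and Wan [6]. Here $X,Y,Z$ are real topological vector spaces, with $Y$ Hausdorff. The sets $K\subset X$ and $D\subset Y$ are nonempty, and $K$ is convex. Each $C(x)$, $x\in K$, is a closed convex cone with nonempty interior, different from $Z$. The mappings $T:K\rightrightarrows D$ and $f:K\times K\times D\rightrightarrows Z$ have nonempty values. Two of the problems posed in [6] are the following.

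(GVEP 1) Find $y\in K$ such that every $x\in K$ admits $v\in T(y)$ with $f(x,y,v)\not\subset\operatorname{int}C(y)$.

(GVEP 3) Find such a $y$ for which $v$ can be chosen independently of $x$.

The existence theorems of [6] concern (GVEP 1) only. To measure how far they can be moved towards (GVEP 3), we say that a solution $y$ has *order at most $r$* if there are $v_1,\dots,v_r\in T(y)$ such that

$$\forall x\in K\quad\exists j\le r,\qquad f(x,y,v_j)\not\subset\operatorname{int}C(y).$$

Thus (GVEP 3) asks for order one. The closest earlier results known to us give sufficient conditions for weak or strong solutions.

(1) For $f(x,y,t)=(t,y-x)$, Konnov and Yao [9] obtained strong solutions by a minimax argument, assuming that a fixed scalarization of $T$ is pseudomonotone.

(2) Lin [11] used Ferro's minimax theorem to obtain strong solutions of implicit vector variational inequalities.

(3) Ansari, Konnov and Yao [1] proved further existence theorems under generalized monotonicity. László [10] compared problems defined by trifunctions with their Minty duals.

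The aim of this paper is to find the best bound on the order in terms of the cone and the continuity of $T$. Theorem 3 of [6] requires continuity only along segments. We require upper semicontinuity on simplices of dimension at most $k$, together with the convexity and semicontinuity in $t$ used in the scalar minimax argument (Definition 2). For a fixed cone in $\mathbb R^m$ the answers are as follows, where $\infty$ means that no bound exists.

| $f$ | Cone | Best bound on the order |
|---|---|---|
| set-valued | polyhedral, $N$ facets | $\max\{1,N-k+1\}$ |
| set-valued | not polyhedral | $\infty$ for every $k$ |
| single-valued | symmetric of rank $\rho$, with $k>m-\rho$ | $\max\{1,m-k+1\}$ |
| single-valued | symmetric of rank $\rho$, with $k\le m-\rho$ | $\infty$ |

For instance, take single-valued $f$ and the cone of positive semidefinite $3\times3$ matrices. The bounds for $k=1,\dots,6$ are $\infty,\infty,\infty,3,2,1$. If $f$ may be set-valued, as in [6], all of them become infinite.

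The upper bounds hold at every solution and allow moving cones. The lower bounds use an $f$ that is concave but not affine in $x$. We do not claim them for pseudomonotone problems of the special form in (1).

## 2 Preliminaries

We collect the definitions and known theorems to be used, and prove three lemmas.

**Definition 1.** In (i)–(iv), $x,x_1,x_2,y\in K$, $t\in D$ and $\lambda\in[0,1]$ are arbitrary. Items (i)–(iii) are from [6].

(i) $f$ is *$C_y$-pseudomonotone* if, for all $u\in T(x)$ and $v\in T(y)$, the inclusion $f(x,y,u)\subset\operatorname{int}C(y)$ implies $f(x,y,v)\subset\operatorname{int}C(y)$.

(ii) $f$ is *u-hemicontinuous* if $\lambda\mapsto f(x,y,T(y+\lambda(x-y)))$ is upper semicontinuous at $0$.

(iii) $f$ is *$C_y$-concave in $x$* if
$$f(\lambda x_1+(1-\lambda)x_2,y,t)\subset\lambda f(x_1,y,t)+(1-\lambda)f(x_2,y,t)+C(y).$$

(iv) $f$ is *$C_y$-convex in $t$* if, for all $t_1,t_2\in T(y)$,
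$$\lambda f(x,y,t_1)+(1-\lambda)f(x,y,t_2)\subset f(x,y,\lambda t_1+(1-\lambda)t_2)+C(y).$$

(v) $T$ is *$k$-continuous* if its restriction to the convex hull of any $k+1$ points of $K$ is upper semicontinuous (compare [2]).

**Theorem 1** ([6, Theorem 3]). *(GVEP 1) has a solution under the following conditions:*

(i) *$f$ has compact values and $0\in f(x,x,t)\subset C(x)$ for all $x,t$;*

(ii) *$f$ is $C_y$-pseudomonotone and $C_y$-concave in $x$;*

(iii) *$f$ is u-hemicontinuous, and upper semicontinuous in $y$;*

(iv) *$x\mapsto Z\setminus\operatorname{int}C(x)$ has closed graph;*

(v) *for some closed compact $K_0\subset K$ and some $\bar z\in K_0$, we have $f(\bar z,z,t)\subset\operatorname{int}C(z)$ whenever $z\in K\setminus K_0$ and $t\in T(z)$.*

**Definition 2.** Let $k\ge1$. A problem is *$k$-regular* if it satisfies the conditions of Theorem 1 and, in addition:

(vi) $T$ is $k$-continuous and has compact convex values;

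(vii) $f$ is upper semicontinuous in $t$ and $C_y$-convex in $t$.

For a cone $C\subset\mathbb R^m$, let $\nu(C,k)$ be the least $r$ such that every $k$-regular problem with $Z=\mathbb R^m$ and $C(x)\equiv C$ has a solution of order at most $r$. Put $\nu(C,k)=\infty$ if there is no such $r$. Define $\nu_1(C,k)$ in the same way, allowing only single-valued $f$.

From now on, a *cone in $\mathbb R^m$* is closed, convex, different from $\mathbb R^m$, and has an interior point $e$. Write $C^*$ for its dual cone. For a point or nonempty compact set $A$, put

$$B=\{s\in C^*:s(e)=1\},\qquad \omega(A)=\min\{s(z):s\in B,\ z\in A\}.$$

The set $B$ is compact and convex. Up to signs, $\omega$ is the scalarizing function of [7]. We have $\omega(A+\lambda e)=\omega(A)+\lambda$. Moreover $A\subset C$ if and only if $\omega(A)\ge0$, and $A\subset\operatorname{int}C$ if and only if $\omega(A)>0$.

For pointed $C$, let $\rho(C)$ be the largest number of members in a chain of nonzero faces, $C$ itself included. A space is called $(-1)$-connected if it is nonempty, and every space is $j$-connected for $j\le-2$.

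We use the Eilenberg–Montgomery theorem [3] in the following form.

**Theorem 2.** *Let $B$ be a nonempty compact convex set in a Euclidean space. Let $\Gamma_2\to\Gamma_1\to B$ be continuous surjections of compact Hausdorff spaces, both with contractible fibres, and let $p$ be their composition. Then every continuous $q:\Gamma_2\to B$ agrees with $p$ somewhere.*

Indeed, we may take $B$ to be a ball of positive dimension. By the Vietoris–Begle theorem [15, Section 6.9], $p$ induces isomorphisms in Čech cohomology over $B$ and over $\partial B$. If $q\ne p$ everywhere, the ray from $q$ through $p$ extends $p|p^{-1}(\partial B)$ to a map $\Gamma_2\to\partial B$, which is impossible.

A cone is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior. Examples are $\mathbb R^m_+$ (rank $m$), the Lorentz cones (rank 2), the positive semidefinite $n\times n$ matrices (rank $n$), and products of these.

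**Theorem 3** ([5, Section VI.3], [8]). *Let $C\subset\mathbb R^m$ be symmetric of rank $\rho$. Then $\rho(C)=\rho$. There are nonzero $c_1,\dots,c_\rho\in C$ and a continuous family $(n_\xi)_{\xi\in\mathbb R^{m-\rho}}$ of linear automorphisms of $C$ such that*
$$(\xi,a)\mapsto n_\xi(a_1c_1+\dots+a_\rho c_\rho)$$
*is a homeomorphism of $\mathbb R^{m-\rho}\times(0,\infty)^\rho$ onto $\operatorname{int}C$.*

**Definition 3.** Let $1\le r\le m$. A cone $C\subset\mathbb R^m$ is *$r$-ruled* if there is a continuous map $\pi$ from the relative interior of $B$ to $\mathbb R^{m-r}$, each fibre of which lies in the convex hull of $r$ points of $B$.

**Lemma 1.** *Every cone in $\mathbb R^m$ is $r$-ruled for $r\le\min\{2,m\}$. A symmetric cone of rank $\rho$ is $r$-ruled for every $r\le\rho$.*

*Proof.* For the first assertion, take an affine surjection of the hyperplane $\{s:s(e)=1\}$ onto $\mathbb R^{m-r}$. Its fibres meet $B$ in points or segments.

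For the second, apply Theorem 3 to $C^*$ and put $\pi=(\xi,a_2/a_1,\dots,a_{\rho-r+1}/a_1)$. Each fibre consists of nonnegative combinations of $r$ fixed nonzero elements of $C^*$. Rescale these elements to lie in $B$. □

The next lemma is a uniform version of the skeleton-by-skeleton selection argument of Michael [12]; see also Uspenskij [16].

**Lemma 2.** *Let $\mathcal P$ be a compact metric space, and let $S$ be homeomorphic to a Euclidean sphere or open ball. Let $O\subset\mathcal P\times S$ be open, with every fibre $O_\mu$ $(k-2)$-connected. Then there is a compact $O'\subset O$ such that every continuous map into $\mathcal P$ from a compact polyhedron of dimension at most $k-1$ lifts continuously to $O'$.*

*Proof.* Let $0\le j\le k-2$ and let $L\subset O_\mu$ be compact. There is a compact $L'$, with $L\subset L'\subset O_\mu$, in which every map $S^j\to L$ is null-homotopic. To obtain it, enclose $L$ in a compact polyhedron in $O_\mu$, and add the image of a null-homotopy of the $j$-skeleton of that polyhedron.

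We construct compact sets $O_0\subset\dots\subset O_{k-1}$ in $O$. Let $O_0$ be a finite union of sets $U\times\{z\}\subset O$, where the sets $U$ are closed and their interiors cover $\mathcal P$.

Suppose $O_j$ is given. For each $\mu$, choose a compact neighbourhood $L\subset O_\mu$ of the fibre of $O_j$ over $\mu$, and take $L'$ as above. Choose a closed neighbourhood $U$ of $\mu$ such that $U\times L'\subset O$ and all fibres of $O_j$ over $U$ lie in $L$. Finitely many of the sets $\operatorname{int}U$ cover $\mathcal P$. Let $O_{j+1}$ be the union of the corresponding sets $U\times L'$.

Given a map from a polyhedron, subdivide until the image of each simplex lies in a member of each of these $k$ covers. Lift the vertices to $O_0$. A lift of the $j$-skeleton to $O_j$ extends over each $(j+1)$-simplex to a lift in $O_{j+1}$. So we may take $O'=O_{k-1}$. □

**Lemma 3.** *Let $C\subset\mathbb R^m$ be a pointed cone, and let $A\ni0$ be a finite union of proper faces. Then $\partial C\setminus A$ is $(m-\rho(C)-2)$-connected.*

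*Proof.* Put $\rho=\rho(C)$ and $j=m-\rho-2$. We may assume $j\ge-1$. We may also assume that the family of faces contains $\{0\}$ and is closed under intersections. We use induction on $m$, and then on the size of the family.

Projection along $e$ identifies $\partial C$ homeomorphically with $\mathbb R^{m-1}$, and is injective on the span of each proper face. If $A=\{0\}$, the complement is $(m-3)$-connected, which suffices.

Otherwise let $F$ be a maximal member of the family, let $d=\dim F$, and let $A'$ be the union of the other members. Write $\partial F$ for the relative boundary. The set $F\cap A'$ is a finite union of proper faces of $F$, and $\rho(F)\le\rho-1$. By induction, $E=\partial F\setminus A'$ is $(d-\rho-1)$-connected, and $\partial C\setminus A'$ is $j$-connected.

Choose $e_F$ in the relative interior of $F$, and a complement $\mathbb R^c$ of $\operatorname{span}F$ in $\mathbb R^{m-1}$, where $c=m-1-d$. The formula $z=q+te_F+w$ gives topological coordinates
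$$(q,t,w)\in\partial F\times\mathbb R\times\mathbb R^c,$$
in which $F=\{t\ge0,\ w=0\}$. Put
$$R(q,t,w)=(q,t^+,0),\qquad G=F\setminus A',\qquad \Omega=R^{-1}(G).$$
The open set $\Omega$ deformation retracts onto the convex set $G$, so it is contractible. The set $\Omega\setminus F$ is the union of the two open sets
$$\partial F\times(0,\infty)\times(\mathbb R^c\setminus\{0\}),\qquad E\times\bigl(\mathbb R^{1+c}\setminus([0,\infty)\times\{0\})\bigr).$$
They are homotopy equivalent to $S^{c-1}$ and $E$, respectively. Their intersection is homotopy equivalent to $E\times S^{c-1}$, and the two inclusions correspond to the projections. Hence $\Omega\setminus F$ has the homotopy type of the join $E*S^{c-1}$. This join is $j$-connected, since $(d-\rho-1)+c=j$.

Now let
$$W=\{z\in\Omega:\|z-R(z)\|<\operatorname{dist}(R(z),A')\}.$$
Each fibre of $R$ is a cone with apex at its image. Radial rescaling in the fibres therefore gives a homeomorphism $\Omega\to W$ fixing $G$. The set $\partial C\setminus A'$ is the union of the open sets $\partial C\setminus A$ and $W$. The second is contractible, and their intersection $W\setminus F$ is $j$-connected. Thus the pair $(\partial C\setminus A',\partial C\setminus A)$ is $(j+1)$-connected, and $\partial C\setminus A$ is $j$-connected. □

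## 3 Problems with solutions of low order

In this section we apply Minty's argument to a $(k-1)$-parameter family of directions at once.

**Theorem 4.** *Let $y$ solve (GVEP 1) for a $k$-regular problem.*

(a) *If $C(y)$ is an intersection of $N$ closed half-spaces through the origin, then $y$ has order at most $\max\{1,N-k+1\}$.*

(b) *If $f$ is single-valued, $Z=\mathbb R^m$, $C(y)$ is $r$-ruled and $k\ge m-r+1$, then $y$ has order at most $r$.*

*Proof.* We proceed in four steps.

(i) *A common formulation.* In case (b), put $g(x,t)=f(x,y,t)$ and $C=C(y)$.

In case (a), write $C(y)=\{z:\ell_i(z)\ge0,\ i\le N\}$ with nonzero continuous linear functionals $\ell_i$. Put $g_i(x,t)=\min\ell_i(f(x,y,t))$, $C=\mathbb R^N_+$, $m=N$ and $r=\max\{1,N-k+1\}$. This cone is $r$-ruled by Lemma 1.

In both cases $m-r\le k-1$, and $f(x,y,t)\subset\operatorname{int}C(y)$ is equivalent to $g(x,t)\in\operatorname{int}C$. For $s\in B$, the function $s(g(x,t))$ is concave in $x$, nonnegative at $x=y$, and convex in $t\in T(y)$. It is also jointly lower semicontinuous in $(s,t)$. Since $y$ is a solution, pseudomonotonicity gives

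$$g(x,u)\notin\operatorname{int}C\qquad(x\in K,\ u\in T(x)).\tag{1}$$

Suppose that $y$ does not have order at most $r$.

(ii) *Any $r$ points of $B$ lie in one of the relatively open convex sets*
$$B(x)=\{s\in B:\min_{v\in T(y)}s(g(x,v))>0\},\qquad x\in K.$$

Suppose this fails for $s_1,\dots,s_r$. The concave functions $\varphi_j(x)=\min_{v\in T(y)}s_j(g(x,v))$ then satisfy $\min_j\varphi_j\le0$ on $K$. Fan's minimax theorem [4] gives convex weights $\lambda_j$ with $\sum\lambda_j\varphi_j\le0$ on $K$. Applying it again on $T(y)^r\times K$, we find $v_1,\dots,v_r\in T(y)$ with
$$\sum_j\lambda_js_j(g(x,v_j))\le0\qquad(x\in K).$$
Then $y$ has order at most $r$, contrary to our assumption.

(iii) *There is a finite open cover of $B$, of multiplicity at most $k$, that refines the sets $B(x)$.*

By (ii) and compactness of $B^r$, there is $\varepsilon>0$ such that the $\varepsilon$-neighbourhood in $B$ of the convex hull of any $r$ points lies in some $B(x)$. Let $\iota$ be a homothety of $B$ into its relative interior that moves points by less than $\varepsilon$. With $\pi$ as in Definition 3, every fibre of $\pi\iota$ lies in some $B(x)$.

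Since $B$ is compact, each point of $\pi\iota(B)$ has a neighbourhood whose preimage lies in some $B(x)$. The compact set $\pi\iota(B)\subset\mathbb R^{m-r}$ has covering dimension at most $k-1$. Refine these neighbourhoods to a finite open cover of multiplicity at most $k$, and take preimages.

(iv) *The contradiction.* By (iii), there are $x_1,\dots,x_n\in K$ and a partition of unity $(\lambda_i)$ on $B$ such that $\operatorname{supp}\lambda_i\subset B(x_i)$ and at most $k$ of the $\lambda_i$ are nonzero at any point. For $0<\vartheta\le1$ put
$$G(s,t)=\sum_i\lambda_i(s)g(x_i,t),\qquad x_\vartheta(s)=(1-\vartheta)y+\vartheta\sum_i\lambda_i(s)x_i.$$
By lower semicontinuity and compactness, $s(G(s,t))>0$ for all $s\in B$ and all $t$ in a neighbourhood of $T(y)$.

The points $x_\vartheta(s)$ lie in finitely many convex hulls of $y$ and $k$ other points. Hence $s\mapsto T(x_\vartheta(s))$ is upper semicontinuous, and we can fix $\vartheta$ so small that

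$$s(G(s,u))>0\qquad(s\in B,\ u\in T(x_\vartheta(s))).\tag{2}$$

Consider the compact Hausdorff spaces
$$\Gamma_1=\{(s,u):s\in B,\ u\in T(x_\vartheta(s))\},$$
$$\Gamma_2=\{(s,u,s')\in\Gamma_1\times B:s'(G(s,u))\le0\}.$$
Concavity gives $s'(g(x_\vartheta(s),u))\ge\vartheta s'(G(s,u))$ for $s'\in B$. So (1) shows that the projection $\Gamma_2\to\Gamma_1$ is onto. Its fibres are convex, and so are those of $\Gamma_1\to B$. Theorem 2 yields a point of $\Gamma_2$ with $s'=s$, contradicting (2). □

## 4 Problems without solutions of low order

We first construct the set that will be the value of $T$ at the solution, and then build a problem around it. Let $\Delta=\{x\in\mathbb R^p_+:\sum x_l=1\}$.

**Definition 4.** A *$(k,r)$-configuration* for a cone $C\subset\mathbb R^m$ is a compact convex set $V\subset L(\mathbb R^p,\mathbb R^m)$, for some $p$, with the following properties.

(V1) For any $v_1,\dots,v_r\in V$ there is $x\in\Delta$ with $v_jx\in\operatorname{int}C$ for all $j$.

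(V2) There is $\delta>0$ such that, for every compact polyhedron $P$ of dimension at most $k-1$ and every continuous $x:P\to\Delta$, some continuous $u:P\to V$ satisfies $\omega(u(\zeta)x(\zeta))\le-\delta$ for all $\zeta\in P$.

A change of $e$ affects only the value of $\delta$.

**Lemma 4.** *If $C\subset\mathbb R^m$ is pointed and $1\le k<m$, then $C$ has a $(k,m-k)$-configuration.*

*Proof.* Choose $\ell\in\operatorname{int}C^*$ and put $H=\ker\ell$, with a Euclidean norm. Since $C\cap(e+H)$ is bounded, there is $c_0>0$ such that $z\in H$, $\eta>0$ and $z+\eta e\in C$ imply $\|z\|\le c_0\eta$.

Let $\mathcal P$ be the compact convex set of pairs $(A,b)$, where $A$ is self-adjoint on $H$, $b\in H$, and
$$0\preceq A\preceq I,\qquad\operatorname{tr}A=k,\qquad\|b\|\le1.$$
These operators form the convex hull of the orthogonal projections of rank $k$ (see [13]), and each has rank at least $k$.

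Let $S$ be the open unit ball of $H$, and put $O=\{((A,b),z)\in\mathcal P\times S:Az\ne b\}$. Each fibre is either $S$, or $S$ with an affine subspace of codimension at least $k$ removed. It is therefore $(k-2)$-connected. Take $O'$ from Lemma 2, and choose $\eta>0$ with $\|Az-b\|>2c_0\eta$ on $O'$.

Let $z_1,\dots,z_{m-k}\in\bar S$. Their differences span a subspace of codimension at least $k$ in $H$. Take an orthogonal projection $A$ of rank $k$ that annihilates it, and put $b=Az_1$. Then
$$Az_j-b+\eta e\in\operatorname{int}C\qquad\text{for all }j.$$
This condition is open in the tuple. By compactness, finitely many pairs $(A_l,b_l)$, $l\le p$, suffice for all tuples. Define
$$v_zx=\sum_lx_l(A_lz-b_l+\eta e),\qquad V=\{v_z:z\in\bar S\}.$$
Then $V$ is compact and convex, and (V1) holds.

Given $x:P\to\Delta$, lift $(A,b)=\sum x_l(A_l,b_l)$ to $O'$, obtaining $z:P\to S$. By the choice of $\eta$, we have $v_zx+\eta e=Az-b+2\eta e\notin C$. Thus (V2) holds with $\delta=\eta$. □

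**Lemma 5.** *If $C\subset\mathbb R^m$ is pointed and $1\le k\le m-\rho(C)$, then $C$ has a $(k,r)$-configuration for every $r$.*

*Proof.* Let $Q$ be a compact convex base of $C$ and $S$ its relative boundary. Let $\mathcal P$ be the compact metrizable space of Borel probability measures on $B$. Put $\theta=1/(4r)$ and
$$O^\eta=\{(\mu,z)\in\mathcal P\times S:\mu\{s:s(z)\le\eta\}<\theta\},\qquad\eta\ge0.$$
These sets are open by the portmanteau theorem, and $O^\eta$ increases to $O^0$ as $\eta\downarrow0$.

(i) *The fibres of $O^0$ are $(k-2)$-connected.* Fix $\mu$, and call a linear subspace $L$ of the dual space *heavy* if $\mu(L\cap B)\ge\theta$.

There are only finitely many minimal heavy subspaces. Suppose instead that $L_1,L_2,\dots$ are distinct ones. Choose a subspace $L$ of largest dimension contained in infinitely many of them, and discard those that do not contain it. Each $s\notin L$ now belongs to only finitely many $L_i$. By dominated convergence $L$ is heavy. Minimality gives $L_i=L$ for all $i$, a contradiction.

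A minimal heavy subspace $L$ is spanned by the nonempty set $L\cap B$, so $C\cap L^\perp$ is a proper face of $C$. The fibre of $O^0$ over $\mu$ is $S$ with these finitely many faces removed. Lemma 3 applies, since $k-2\le m-\rho(C)-2$.

(ii) *The set $V$.* Apply Lemma 2 to $O^0$. By compactness, $O'\subset O^\eta$ for some $\eta>0$. Choose $s_1,\dots,s_p\in B$ with
$$\min_ls_l(z)\le\omega(z)+\eta/4\qquad(z\in Q).$$
Let $V$ consist of the operators
$$v_{z,\varphi}\,x=\sum_lx_l\bigl(z+\eta(\varphi_l-2\theta)e\bigr),\qquad z\in Q,\quad(1-s_l(z)/\eta)^+\le\varphi_l\le1.$$
It is an affine image of a compact convex set. For $x\in\Delta$,

$$\omega(v_{z,\varphi}\,x)=\omega(z)+\eta\sum_lx_l\varphi_l-2\theta\eta.\tag{3}$$

(iii) *(V1) holds.* Given $r$ elements of $V$, with first parameters $z_1,\dots,z_r$, choose $l(j)$ with $s_{l(j)}(z_j)\le\omega(z_j)+\eta/4$. Let $x$ be the average of the corresponding $r$ vertices of $\Delta$. For the $j$th element, (3) is at least
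$$\omega(z_j)+\frac1r\Bigl(\frac{3\eta}4-\omega(z_j)\Bigr)-\frac{\eta}{2r}\ge\frac{\eta}{4r}>0.$$

(iv) *(V2) holds.* Given $x:P\to\Delta$, let $\mu$ be the measure with masses $x_l$ at the points $s_l$. Lift it to $O'$, obtaining $z:P\to S$, and put $\varphi_l=(1-s_l(z)/\eta)^+$. Then $\omega(z)=0$ and $\sum x_l\varphi_l<\theta$. Hence (3) is less than $-\theta\eta$. □

**Theorem 5.** *Let $C\subset\mathbb R^m$ be a cone. Assume one of the following:*

(a) *$C$ has a $(k,r)$-configuration;*

(b) *$B$ has at least $N$ exposed points, and $\mathbb R^N_+$ has a $(k,r)$-configuration.*

*Then there is a $k$-regular problem with constant cone $C$ for which (GVEP 1) has exactly one solution, and this solution has order greater than $r$. The sets $K,D$ are compact, convex and finite-dimensional. The mapping $f$ is jointly continuous in the Hausdorff metric, and $T$ is single-valued and continuous away from the solution. In case (a), $f$ is single-valued.*

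*Proof.* Let $V$ be the configuration. Let $\omega'$ be $\omega$ in case (a), and the smallest coordinate in case (b).

Take $X=\mathbb R^p\times\mathbb R$ with the $\ell^1$-norm. Write $x=(x',\beta(x))$ and $\alpha(x)=\sum x'_l$, and let $x^-$ be the coordinatewise negative part. Put
$$K=\{x\ge0:\alpha(x)^2+\beta(x)^2\le\alpha(x)\},\qquad\kappa(x)=\frac{\alpha(x)^2+\beta(x)^2}{\alpha(x)}.$$
On $K\setminus\{0\}$ we have $0<\alpha\le\kappa\le1$. The construction takes five steps.

(i) *An auxiliary mapping.* Let
$$E=\{b=(w,\chi):0\le\chi\le1,\ w\in\chi V\}.$$
In case (a), define for $h\in X$ and $b\in E$
$$F(h,b)=wh'-(1-\chi)\alpha(h)e.$$

In case (b), scale $V$ so that all matrix entries lie in $[-1,1]$. Choose distinct exposed points $s_1,\dots,s_N$ of $B$. Choose $z_i\in\mathbb R^m$ with $s_i(z_i)=0$ and $s(z_i)>0$ for all other $s\in B$. After multiplying the $z_i$ by a large constant, the sets $\{s\in B:s(z_i)<1\}$ are pairwise disjoint. Define the sum of segments
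$$F(h,b)=(2\chi-1)\alpha(h)e+\sum_{i=1}^Nc_i\,[0,z_i-e],\qquad c_i=\sum_l(\chi-w_{il})|h'_l|\ge0.$$
The minimum of $s\in B$ on $[0,z_i-e]$ is $-(1-s(z_i))^+$. By disjointness,
$$\omega(F(h,b))=(2\chi-1)\alpha(h)-\max_ic_i.$$

In both cases $F$ is continuous, affine in $b$, and equal to $\{0\}$ when $h'=0$. It is $C$-concave in $h$; in case (b) this holds because the $c_i$ are convex in $h$ and the segments contain $0$. The function $\Phi=\omega\circ F$ satisfies $\Phi(h,0)=-\alpha(h)$ and

$$\Phi(h,(\chi v,\chi))=\chi\,\omega'(vh')-(1-\chi)\alpha(h)\qquad(h\ge0,\ v\in V).\tag{4}$$

Since $E$ is bounded, there is $L\ge1$ such that

$$\begin{aligned}|\Phi(h,b)-\Phi(\tilde h,b)|&\le L\|h'-\tilde h'\|,\\ |\Phi(h,b)-\Phi(h,\tilde b)|&\le L\|h'\|\min\{1,\|b-\tilde b\|\}.\end{aligned}\tag{5}$$

(ii) *The mapping $T$.* Choose $\delta\in(0,1]$ such that (V2) holds with $3\delta$. Put
$$M=\frac{L+1}{\delta}\ge2,\qquad c=\min\Bigl\{\frac1{16M},\frac{\delta}{2pL}\Bigr\}.$$
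Triangulate $\Delta$ with mesh at most $\delta/L$, and let $P$ be the $(k-1)$-skeleton. By (V2) there is a continuous $u:P\to V$ with $\omega'(u(\zeta)\zeta)\le-3\delta$.

Let $\Sigma$ be the subcomplex of the barycentric subdivision spanned by the barycentres of simplices of dimension at least $k$. Each simplex of $\Sigma$ has at most $p-k$ vertices. Every simplex of the subdivision is the join of a face in $P$ and a face in $\Sigma$. This gives a retraction $\varpi:\Delta\setminus\Sigma\to P$ that moves points by at most $\delta/L$.

We now bend the singular set away from all $k$-simplices at the origin, as in the familiar examples of discontinuous functions that are continuous on flats (see [2]). For $x\in K\setminus\{0\}$ and $\alpha=\alpha(x)$, put
$$\gamma=(\alpha,\alpha^2,\dots,\alpha^p),\qquad\hat x=\frac{x'/\alpha+\gamma}{1+\|\gamma\|}\in\Delta,$$
$$\chi(x)=\min\Bigl\{1,\ \frac{\operatorname{dist}(\hat x,\Sigma)}{\alpha^{p+1}},\ \Bigl(2-\frac{2\kappa(x)}c\Bigr)^+\Bigr\},\qquad\tau(x)=\chi(x)\bigl(u(\varpi\hat x),1\bigr).$$
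Here $\tau(x)=0$ if $\hat x\in\Sigma$, and the distance to an empty set is $\infty$. The map $\tau:K\setminus\{0\}\to E$ is continuous and vanishes where $\kappa\ge c$.

If $\chi(x)>0$, then $\alpha<c$, so $\|\hat x-x'/\alpha\|\le2p\alpha\le\delta/L$. Thus $\varpi\hat x$ is within $2\delta/L$ of $x'/\alpha$. From (4) and (5) we obtain

$$\Phi(x,\tau(x))\le-\delta\alpha(x)\qquad(x\in K\setminus\{0\}).\tag{6}$$

Define
$$D=E\times[0,1],\qquad T(0)=(V\times\{1\})\times\{0\},\qquad T(x)=\{(\tau(x),\alpha(x))\}\quad(x\ne0).$$

To prove $k$-continuity, it suffices to consider a convex hull $\Pi$ of $k+1$ points of $K$ that contains $0$, and to show that $\chi=1$ near $0$ on $\Pi\setminus\{0\}$. As $0$ is an extreme point of $K$, it is one of the $k+1$ points. Hence, on $\Pi\setminus\{0\}$, the ratio $\beta/\alpha$ is bounded and $x'/\alpha$ stays in the convex hull $\Lambda$ of at most $k$ points. In particular $\kappa(x)\to0$ as $x\to0$ in $\Pi$.

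Fix a simplex of $\Sigma$. Some nonzero linear functional $\ell$ on $\mathbb R^p$ vanishes on it and is constant on $\Lambda$, since these are at most $(p-k)+(k-1)$ linear conditions. On $\Pi\setminus\{0\}$, the quantity $\ell(x'/\alpha+\gamma)$ is a fixed nonzero polynomial in $\alpha$ of degree at most $p$. So the distance from $\hat x$ to this simplex is at least a positive multiple of $\alpha^p$ for small $\alpha$. There are finitely many simplices, so $\chi=1$ near $0$, as required.

(iii) *The mapping $f$.* For $x,y\in K$ and $t=(b,a)\in D$, write $h=x-y$ and put
$$f(x,y,t)=F(h,b)+\psi(x,y,t)e.$$
Here $\psi(x,0,t)=0$, while for $y\ne0$
$$\psi=\alpha(y)(1-\kappa(y))\beta(h)+(1-d)R(y)\min\{\alpha(h),M\alpha(y)\}-dR_1\|h^-\|,$$
with
$$d=\min\Bigl\{1,\|b-\tau(y)\|+\frac{|a-\alpha(y)|}{\alpha(y)}\Bigr\},$$
$$R(y)=L\min\{1,2-2\kappa(y)\},\qquad R_1=(2M+3)L.$$

We have $|\beta(h)|\le1$, $\alpha(h)\ge-\alpha(y)$ and $\|h^-\|\le\|y\|$. Thus $\psi=O(\|y\|)$ uniformly, and $f$ is jointly continuous. The function $\psi$ is concave in $x$ and vanishes at $x=y$. It does not depend on $t\in T(0)$, because there $d=1$ whenever $y\ne0$. Hence $f(x,y,\cdot)$ is affine on every value of $T$.

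Taking $K_0=K$, we now have all conditions of $k$-regularity except pseudomonotonicity.

(iv) *$f$ is $C_y$-pseudomonotone.* Let $t=(b,a)\in T(x)$, so that $a=\alpha(x)$. Suppose $\omega(f(x,y,t))>0$. By (6) and $f(0,0,t)=\{0\}$, we have $y\ne0$. Write $T(y)=\{v\}$.

If $\alpha(x)\ge M\alpha(y)$, then $d=1$, and (5) and (6) give
$$\omega(f(x,y,t))\le-\delta\alpha(x)+(L+1)\alpha(y)\le0.$$
Therefore $\alpha(x)<M\alpha(y)$. Put
$$J=R(y)\alpha(h)+R_1\|h^-\|.$$
Since $\alpha(h)\ge-\|h^-\|$, we have $J\ge(2M+2)L\|h^-\|\ge0$. With $d$ evaluated at $t$,

$$\omega(f(x,y,v))-\omega(f(x,y,t))=\Phi(h,\tau(y))-\Phi(h,b)+dJ.\tag{7}$$

By (5), this is nonnegative if $J\ge L\|h'\|$ or if $b=\tau(y)$. One of these always holds:

- If $\kappa(y)\le1/2$, then $R(y)=L$, and $J\ge L(\alpha(h)+2\|h^-\|)\ge L\|h'\|$.
- If $\|h^-\|\ge\alpha(y)/2$, then $J\ge(M+1)L\alpha(y)\ge L\|h'\|$.
- Otherwise $\kappa(y)>1/2$ and $\|x\|\ge\|y\|-\|h^-\|\ge\|y\|/2$. Then
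$$\kappa(x)\ge\frac{\|x\|^2}{2\alpha(x)}\ge\frac{\|y\|^2}{8M\alpha(y)}\ge\frac{\kappa(y)}{8M}\ge c,$$
so $b=\tau(x)=0=\tau(y)$.

Thus (7) is nonnegative, and $f(x,y,v)\subset\operatorname{int}C$.

(v) *The solutions.* Let $y\ne0$ and $T(y)=\{v\}$. If $\kappa(y)<1$, then $x=y+(0,\varepsilon)$ lies in $K$ for small $\varepsilon>0$, and
$$\omega(f(x,y,v))=\alpha(y)(1-\kappa(y))\varepsilon>0.$$
If $\kappa(y)=1$, then $\tau(y)=0$ and $R(y)=0$, so $\omega(f(0,y,v))=\alpha(y)>0$. In neither case is $y$ a solution.

At $y=0$, formula (4) gives $\omega(f(x,0,t))=\omega'(vx')$, where $t\in T(0)$ corresponds to $v\in V$. Applying (V2) to a one-point polyhedron shows that $0$ is a solution. Since $\Delta\times\{0\}\subset K$, (V1) shows that its order exceeds $r$. □

**Corollary 1.** *Let $C\subset\mathbb R^m$ be a cone and $k\ge1$. If $C$ is polyhedral with $N$ facets, then*
$$\nu(C,k)=\max\{1,N-k+1\}.$$
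*Otherwise $\nu(C,k)=\infty$.*

*Proof.* Theorems 1 and 4(a) give the upper bound. If $B$ has at least $N>k$ exposed points, Lemma 4 for $\mathbb R^N_+$ and Theorem 5(b) give $\nu(C,k)\ge N-k+1$.

For a polyhedral cone with $N$ facets, $B$ is a polytope with $N$ vertices. For any other cone, $B$ has infinitely many extreme points. It then has infinitely many exposed points, by Straszewicz's theorem [14, Theorem 18.6]. □

**Corollary 2.** *Let $C\subset\mathbb R^m$ be a pointed cone and $k\ge1$.*

(i) *$\nu_1(C,k)\ge\max\{1,m-k+1\}$, with equality if $k\ge m-1$.*

(ii) *$\nu_1(C,k)=\infty$ if $k\le m-\rho(C)$.*

(iii) *If $C$ is symmetric of rank $\rho$, then*
$$\nu_1(C,k)=\begin{cases}\infty,&k\le m-\rho,\\ \max\{1,m-k+1\},&k>m-\rho.\end{cases}$$

*Proof.* The lower bounds follow from Lemmas 4 and 5 and Theorem 5(a), using $\rho(C)=\rho$ in (iii). The upper bounds follow from Theorem 1, Lemma 1 and Theorem 4(b), with $r=\max\{1,m-k+1\}$. □

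*Remark 1.* These values do not change if $D$ is required to be convex and $f$ to be jointly continuous and affine in $t$ on all of $D$. In Theorem 5, replace $t=(b,a)$ by the pair consisting of $b$ and the function $\psi(\cdot,\cdot,t)$, with the supremum norm. Then replace $D$ by the convex hull of these pairs. The space $Y$ becomes an infinite-dimensional Banach space, and the other properties are preserved.

*Remark 2.* Theorem 4 uses pseudomonotonicity only through the Minty condition (1). In case (a) of Theorem 5, $F$ is linear in $h$, and (6) gives that condition at $0$. So the bounds of Corollary 2(iii) are also sharp for Minty solutions of ordinary set-valued vector variational inequalities with $k$-continuous, compact convex valued operators. Pseudomonotonicity, however, was obtained from the nonlinear term $\psi$. We have not determined the best bounds for the pseudomonotone inequalities of [6, Corollary 4], nor all values of $\nu_1(C,k)$ for cones that are not symmetric.

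## References

[1] Ansari QH, Konnov IV, Yao JC (2001) On generalized vector equilibrium problems. Nonlinear Anal. 47:543–554

[2] Ciesielski KC, Glatzer T (2013/14) Sets of discontinuities for functions continuous on flats. Real Anal. Exchange 39:117–138

[3] Eilenberg S, Montgomery D (1946) Fixed point theorems for multi-valued transformations. Amer. J. Math. 68:214–222

[4] Fan K (1953) Minimax theorems. Proc. Nat. Acad. Sci. USA 39:42–47

[5] Faraut J, Korányi A (1994) Analysis on symmetric cones. Clarendon Press, Oxford

[6] Fu JY, Wan AH (2002) Generalized vector equilibrium problems with set-valued mappings. Math. Meth. Oper. Res. 56:259–268

[7] Gerth C, Weidner P (1990) Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. 67:297–320

[8] Ito M, Lourenço BF (2017) A bound on the Carathéodory number. Linear Algebra Appl. 532:347–363

[9] Konnov IV, Yao JC (1997) On the generalized vector variational inequality problem. J. Math. Anal. Appl. 206:42–58

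[10] László S (2017) A primal-dual approach of weak vector equilibrium problems. arXiv:1704.06946

[11] Lin YC (2009) On F-implicit generalized vector variational inequalities. J. Optim. Theory Appl. 142:557–568

[12] Michael E (1956) Continuous selections II. Ann. of Math. 64:562–580

[13] Overton ML, Womersley RS (1992) On the sum of the largest eigenvalues of a symmetric matrix. SIAM J. Matrix Anal. Appl. 13:41–45

[14] Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton

[15] Spanier EH (1966) Algebraic topology. McGraw-Hill, New York

[16] Uspenskij VV (1998) A selection theorem for C-spaces. Topology Appl. 85:351–374
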